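# Preserving Distributions of Counts in Overlapping Groups With One Differentially Private Table

Claude

*Autonomous unpublished manuscript*

## Abstract

A count mechanism with a fixed point keeps a table's distribution of counts intact. However, users often ask about a *group* of rows, such as rural counties or the schools of one state, and a differentially private count mechanism has only one fixed point. We ask whether a single table of privatized counts can preserve the distribution in each of many overlapping groups, and what this costs in accuracy of counts.

This study determines the cost exactly for large groups. Given $m$ groups and counts below $n$, a one-pass post-processing of the geometric mechanism preserves the distribution in every group $G$ up to error $O_\epsilon(\sqrt{\log(mn)/|G|})$. Apart from a similar additive term, its absolute count error on every group is at most $1+\tanh^2(\epsilon/4)$ times that of the truncated geometric mechanism. No smaller factor is possible, even for one group. More generally, the least count error that can be guaranteed to a group, as a function of its distribution, is the concave envelope of the optimal fixed-point error. One polynomial-time algorithm attains this envelope for all groups and all convex losses at once.

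**Keywords:** Differential Privacy, Distribution Preservation, Overlapping Groups, Geometric Mechanism, Approachability

## 1 Introduction

A table of counts has $N$ rows, one per category, and row $r$ holds a count $d_r\in[n]=\{0,\dots,n-1\}$, where $n\ge2$. Kohli and Laskowski [14] identify two kinds of questions about such a table. Some name a category. Others name none, and depend only on the proportion of rows having each count. Many questions fall in between.

- What fraction of *rural* counties recorded no homicides?
- What fraction of *technology* companies have at least three women on the board?
- What is the median number of teachers among *urban elementary schools in Texas*?

Each of these concerns the distribution of counts within a publicly known set of rows, which we call a *group*. Different users care about different groups, and the groups overlap. A data holder who publishes one table would like it to serve them all.

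### 1.1 The Limits of a Single Fixed Point

Fix $\epsilon>0$ and write $\alpha=e^\epsilon$. Following [14], a *count mechanism* is an $n\times n$ transition matrix $T$. Let $U$ be the set of those that are $\epsilon$-differentially private, meaning $t_{i,j}\le\alpha t_{i',j}$ whenever $|i-i'|=1$. Let $F[z]=\{T\in U: zT=z\}$. The framework of [14] privately estimates the table's distribution $z$, and then applies one $T\in F[z]$ to every row.

**Observation 1.** Every $T\in U$ has exactly one fixed point.

Hence every group whose distribution differs from $z$ is biased, however large it is. Suppose half the counts in a table are 0 and half are 1, and $\epsilon=1$. Under the best mechanism in $F[z]$, a group with 10% ones is published with about 32% ones.

Disjoint groups can be given separate mechanisms. With overlapping groups, one would need a mechanism for each cell of their Venn diagram. A logarithmic number of groups can already make every cell a single row, whose distribution cannot be estimated privately.

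### 1.2 A One-Stage Counting Framework

Our framework does not divide the privacy budget. It has three steps.

1. Geometric noise is added to every count, using the entire budget.
2. The rows are visited in order. For each row, a *constructor* chooses a rule for rounding the noisy value, based on the errors accumulated so far in the groups containing that row.
3. The row's contribution to these errors is estimated from its noisy value, and the running totals are updated.

Steps 2 and 3 are post-processing. We use the three performance criteria of [14], applying the first two to each group $G$ in a public family $\mathcal G$ of $m$ nonempty groups. Let $y_r$ be the published count in row $r$.

1. **Accuracy of Distribution.** Let $\zeta^G$ and $\hat z^G$ be the distributions of true and published counts in $G$. Their Kolmogorov–Smirnov distance is denoted $\mathrm{KS}_G$.
2. **Accuracy of Counts.** For a convex loss $\ell\ge0$, let $\mathrm{err}_{\ell,G}=|G|^{-1}\sum_{r\in G}\ell(y_r-d_r)$. We drop the subscript $\ell$ for absolute deviation.
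3. **Runtime.** We count arithmetic operations and random draws.

### 1.3 Summary of Contributions

We make three contributions. Table 1 collects our notation.

| Notation | Description |
|---|---|
| $\rho$ | $1+\tanh^2(\epsilon/4)=2(1+\alpha)/(1+\sqrt\alpha)^2$ |
| $B$ | $\coth^2(\epsilon/2)$ |
| $g_i$ | Expected absolute deviation of the truncated geometric mechanism on input $i$ |
| $g(z)$ | $\sum_i z_ig_i$ |
| $\mathrm{opt}_\ell(z)$ | $\min_{T\in F[z]}\sum_{i,j}z_it_{i,j}\ell(j-i)$ |
| $\mathrm{cav}_\ell$ | Least concave function above $\mathrm{opt}_\ell$ |
| $\ell_{\max}$ | Largest value of $\ell$ on $\{1-n,\dots,n-1\}$ |

*Table 1: Main notation.*

**The Exact Cost of a Fixed Point.** We give a rounding rule that responds to arbitrary prices on the outputs, and prove a sharp inequality for it (Theorem 1). It follows that the largest ratio $\mathrm{opt}(z)/g(z)$ equals $\rho$, for every $n$ (Theorem 2). The excess is 1.5% at $\epsilon=0.5$, 6.0% at $\epsilon=1$, and 21% at $\epsilon=2$.

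**Many Groups at the Same Cost.** A fast constructor built on this rule preserves the distributions of all groups, with the same factor $\rho$ on each (Theorem 3). The number of groups enters only logarithmically, through additive terms.

**The Optimal Guarantee for Every Distribution.** A second constructor gives each group count error at most $\mathrm{cav}_\ell(\zeta^G)$, up to an additive term, for all convex losses simultaneously (Theorem 4). No differentially private method can promise a smaller continuous function of $\zeta^G$ (Theorem 5).

**Organization of Paper:** Section 2 reviews earlier work. Section 3 studies a single count, and Section 4 coordinates the rows. Section 5 presents the constructors, Section 6 gives lower bounds, and Section 7 discusses what remains open. Proofs appear in the Appendix.

## 2 Related Works

Differential privacy is due to Dwork et al. [7]. Ghosh et al. [10] show that post-processing the geometric mechanism is optimal for one count when the output distribution is unconstrained. Schmutte and Yoder [18] prove a corresponding result for supermodular payoffs.

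The closest study is that of Kohli and Laskowski [14], who introduce $F[z]$ and describe its extreme points. They preserve one distribution, and measure the resulting increase in count error experimentally. Fixed points without a differential privacy requirement appear earlier as invariant post-randomization [11]. Posterior sampling is known to restore a distribution while at most doubling the error; see Blau and Michaeli [5] for squared error.

Other authors estimate distributions of counts without producing a row-level table. Kuo et al. [15] treat groups that form a hierarchy. Ghazi et al. [9] obtain unbiased estimates from geometrically noised counts, and Hillebrand et al. [13] generalize their estimator. One could publish the table nearest to the noisy one among those that approximately match such estimates. The triangle inequality then guarantees twice the geometric error, for the table as a whole. We obtain the optimal factor on every group. Abowd et al. [1] prove other limits on releases that must take the form of a dataset.

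Requiring accuracy on overlapping groups is the theme of multicalibration [12, 16]. Our coordination method comes from online learning. It combines Blackwell approachability [4], the product weights of Gaillard et al. [8], and the response-based method of Bernstein and Shimkin [3]. Mannor et al. [17] found that an envelope is the attainable benchmark in online learning with constraints. Our lower bound differs in that it is caused by privacy, and applies to methods that see the whole table in advance.

## 3 Rounding Noisy Counts

In this section we study one row in isolation.

### 3.1 Mathematical Formulation

Two tables are neighbors if they differ by 1 in a single row. A method for publishing tables is $\epsilon$-differentially private if the probability of each output changes by a factor of at most $\alpha$ between neighbors.

Let $Z$ be geometric noise, with $\mathbb P(Z=k)=\frac{\alpha-1}{\alpha+1}\alpha^{-|k|}$ for $k\in\mathbb Z$. Let $V$ be independent and uniform on $(-\frac12,\frac12)$, and put $\xi=Z+V$. This is the Tulap noise of Awan and Slavković [2]. The noisy value of row $r$ is $w_r=d_r+\xi_r$, with independent copies $\xi_r$. Any post-processing of these values is $\epsilon$-differentially private.

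**Definition 1.** A *rounding rule* is a measurable map $Y:\mathbb R\to[n]$. Its count mechanism sends $i$ to $Y(i+\xi)$.

Let $Y_0$ round to the nearest element of $[n]$. Its count mechanism is the truncated geometric mechanism $\Gamma$. Thus $g_i=\mathbb E|Y_0(i+\xi)-i|\le\mathbb E|Z|=1/\sinh\epsilon$.

**Observation 2.** The count mechanisms of rounding rules are exactly the matrices $\Gamma R$, with $R$ a transition matrix. All of them belong to $U$.

### 3.2 Priced Rounding

If some counts have been published too often, we would like to discourage them. We do so by assigning a price $\lambda_j$ to each output $j$. Let $\phi$ equal $\alpha^{-t}$ at integers $t$ and be linear between consecutive integers. Define
$$h(t)=\frac\rho2\left(\frac1{\phi(t)}-\frac1{\phi(-t)}\right).$$
This is an odd, continuous, increasing bijection of $\mathbb R$. At integers it equals $\rho\sinh(\epsilon t)$.

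**Definition 2.** For $\lambda\in\mathbb R^n$, the *priced rounding rule* $Y_\lambda(w)$ returns the smallest $j\in[n]$ that maximizes
$$S_j(w)=\sum_{k=0}^{j-1}h\!\left(w-k-\tfrac12\right)-\lambda_j .$$

Zero prices give $Y_0$. The next theorem is our main tool. It holds for each input separately, so the rule needs no knowledge of the true count or its distribution.

**Theorem 1.** For every $\lambda\in\mathbb R^n$ and $i\in[n]$, the output $Y=Y_\lambda(i+\xi)$ satisfies
$$\mathbb E\big[\,|Y-i|+\lambda_Y-\lambda_i\,\big]\le\rho\,g_i .$$
If $D$ is a positive integer and $|\lambda_{k+1}-\lambda_k|\le\sinh(\epsilon D)$ for all $k$, then $|Y_\lambda(w)-Y_0(w)|\le D$ for all $w$.

Treating the prices as Lagrange multipliers gives the cost of one fixed point.

**Theorem 2.** For every $n\ge2$,
$$\max_z\frac{\mathrm{opt}(z)}{g(z)}=1+\tanh^2(\epsilon/4).$$
Moreover, $\max_z\mathrm{opt}(z)\to\rho/\sinh\epsilon$ as $n\to\infty$.

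Since $\rho\le1+\epsilon^2/16<\sinh(\epsilon)/\epsilon$, the optimal fixed-point error is always below the error $1/\epsilon$ of the Laplace mechanism.

## 4 Steering Across Groups

We now coordinate the rounding rules of different rows. The errors made in earlier rows depend on secret counts, so they must be estimated. Extend any function $u$ on $[n]$ to $\mathbb Z$ by repeating its end values.

**Lemma 1** ([13, Theorem 1]; see also [9, Lemma 10]). Let
$$\hat u(x)=u(x)-\frac{\alpha}{(\alpha-1)^2}\big(u(x+1)-2u(x)+u(x-1)\big).$$
Then $\mathbb E\,\hat u(i+Z)=u(i)$ for all $i$.

Note that $\max|\hat u|\le B\max|u|$. We describe the quantities to be controlled by tests, indexed by a finite set $\mathcal A$.

**Definition 3.** A *constructor* maps each weight vector $q\in\mathbb R_{\ge0}^{\mathcal A}$ to a rounding rule $Y$ and *tests* $f_a:[n]\times\mathbb R\to[-1,1]$, $a\in\mathcal A$, such that
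$$\sum_{a}q_a\,\mathbb E f_a(i,\xi)\le0\quad\text{for every }i\in[n].\tag{1}$$

> **Algorithm 1: Steering Loop**
>
> **Input:** noisy values $w_r$, family $\mathcal G$, a constructor, and a parameter $L>0$.
>
> Set $\nu_G=\min\{\frac12,\sqrt{L/|G|}\}$ and $\pi_{G,a}=1$ for all $G$ and $a$. For $r=0,\dots,N-1$:
>
> 1. Set $q_a=\sum_{G\ni r}\nu_G\pi_{G,a}$. Obtain a rule $Y^r$ and tests $f_a^r$ from the constructor.
> 2. Publish $y_r=Y^r(w_r)$.
> 3. Draw a fresh copy $\xi'_r$ of $\xi$, and let $u_a(i)=f^r_a(i,\xi_r')$. Set $\chi_{r,a}=\hat u_a(x_r)/B$, where $x_r$ is the integer nearest $w_r$.
> 4. For every $G\ni r$ and every $a$, multiply $\pi_{G,a}$ by $1+\nu_G\chi_{r,a}$.

The algorithm reads only the noisy values, so it is $\epsilon$-differentially private. It nevertheless controls the tests evaluated on the true counts.

**Lemma 2.** For every table, with probability at least $1-2m|\mathcal A|e^{-L}$, all $G\in\mathcal G$ and $a\in\mathcal A$ satisfy
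$$\frac1{|G|}\sum_{r\in G}f_a^r(d_r,\xi_r)\le5B\sqrt{L/|G|}.$$

## 5 Constructor Algorithms

We give two constructors. The first is explicit and fast. The second solves a linear program for each row and adapts to each group's distribution.

### 5.1 Price Constructor

Let $D$ be the least positive integer with $\sinh(\epsilon D)\ge(D+1)\sqrt N$. For fixed $\epsilon$, we have $D=(\frac12+o(1))\epsilon^{-1}\ln N$. The test labels are $0$ and $(k,\pm)$ for $0\le k\le n-2$. Given $q\ne0$, set
$$\omega=\frac1{D+1}\Big(q_0+\frac1{2\sqrt N}\sum_k(q_{k,+}+q_{k,-})\Big),\qquad \lambda_j=\sum_{k<j}\frac{q_{k,+}-q_{k,-}}{2\omega}.$$
For $q=0$, set $\lambda=0$. The constructor returns $Y_\lambda$ and the tests
$$f_0(i,\xi)=\frac{|Y_\lambda(i+\xi)-i|-|Y_0(i+\xi)-i|-(\rho-1)g_i}{D+1},$$
$$f_{k,\pm}(i,\xi)=\pm\frac{\mathbb 1[Y_\lambda(i+\xi)>k]-\mathbb 1[i>k]}2+\frac{f_0(i,\xi)}{2\sqrt N}.$$
The first test tracks count error, and the others track the cumulative distribution. The small multiple of $f_0$ in the latter keeps the prices from becoming too steep.

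**Theorem 3.** Let $\beta\in(0,1)$, and run Algorithm 1 with the price constructor and $L=\ln(4mn/\beta)$. For every table, with probability at least $1-\beta$, every $G\in\mathcal G$ with $|G|\ge L$ satisfies
$$\mathrm{KS}_G\le11B\sqrt{L/|G|},\qquad \mathrm{err}_G\le\rho\,g(\zeta^G)+14BD\sqrt{L/|G|}.$$
Every published count is always within $D$ of the truncated geometric output $Y_0(w_r)$. The runtime is $O\big(n(N+\sum_G|G|)\big)$.

For example, fix $\epsilon$ and $\beta$, and let $m$ and $n$ be polynomial in $N$. Then both additive terms vanish for groups much larger than $\log^3N$.

### 5.2 Minimax Constructor

For a concentrated distribution, $\mathrm{opt}(z)$ can be far below $g(z)$. To take advantage of this, we need a rounding rule that attains $\mathrm{opt}_\ell(z)$.

**Definition 4.** Let $X\sim z$ be independent of $\xi$. For $0\le k\le n-2$, choose $\theta_k\in[-\infty,\infty]$ with $\mathbb P(X+\xi\le\theta_k)=z_0+\dots+z_k$. The *quantile rule* is $Q_z(w)=\#\{k:w>\theta_k\}$. Let $J^z$ be the joint distribution of $X$ and $Q_z(X+\xi)$.

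**Lemma 3.** The count mechanism of $Q_z$ belongs to $F[z]$ and attains $\mathrm{opt}_\ell(z)$ for every convex loss $\ell$.

This lemma is a variant of the optimality results in [2, 18], and we do not claim it as a contribution. We include a direct proof.

A *quadrant* is a set $\{(i,j):i\le l,\ j>k\}$ with $0\le l\le n-1$ and $-1\le k\le n-2$. The minimax constructor has two labels $(H,\pm)$ for each of the $n^2$ quadrants $H$. Given $q$, it forms
$$\Lambda_{i,j}=\sum_{H\ni(i,j)}(q_{H,+}-q_{H,-}).$$
By linear programming, it finds a saddle point $(R,z)$ of
$$\min_R\max_z\ \sum_{i,j}z_i(\Gamma R)_{i,j}\Lambda_{i,j},\tag{2}$$
over transition matrices $R$ and distributions $z$. It returns a rule $Y$ whose count mechanism is $\Gamma R$, and the tests
$$f_{H,\pm}(i,\xi)=\pm\big(\mathbb 1[(i,Y(i+\xi))\in H]-J^z(H)\big).$$

In effect, each row receives its own target distribution $z$. On every group, the table looks as though each row had been drawn from its target and privatized optimally for that target. Averaging over rows leads to the concave envelope
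$$\mathrm{cav}_\ell(z)=\sup\Big\{\sum_s\mu_s\,\mathrm{opt}_\ell(z^s):\ z=\sum_s\mu_sz^s\Big\},$$
where the supremum is over finite mixtures.

**Theorem 4.** Let $\beta\in(0,1)$, and run Algorithm 1 with the minimax constructor and $L=\ln(4mn^2/\beta)$. For every table, with probability at least $1-\beta$, all $G\in\mathcal G$ and all convex losses $\ell\ge0$ satisfy
$$\mathrm{KS}_G\le10B\sqrt{L/|G|},\qquad \mathrm{err}_{\ell,G}\le\mathrm{cav}_\ell(\zeta^G)+35\,n\,\ell_{\max}B\sqrt{L/|G|}.$$

Let $\mathrm{unf}(z)$ be the least expected absolute deviation under $z$ over all of $U$.

**Corollary 1.** $\mathrm{cav}(z)\le\min\{\rho\,g(z),\ 2\,\mathrm{unf}(z)\}$.

Up to the additive term, each group is therefore within a factor of two of the best count mechanism designed for that group alone, even one that ignores distributions.

## 6 Limits on Accuracy

The bounds in this section apply to every differentially private method, including methods that divide the budget or correlate their noise across rows.

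**Definition 5.** A function $C$ on distributions is an *attainable guarantee* for $\ell$ if the following holds for every $m$ and every $\gamma>0$. There is a size $s_0$ such that, for every $N$ and every family of at most $m$ groups of size at least $s_0$, some $\epsilon$-differentially private method satisfies
$$\mathbb E\,\mathrm{KS}_G\le\gamma,\qquad\mathbb E\,\mathrm{err}_{\ell,G}\le C(\zeta^G)+\gamma$$
on every table and every group in the family.

**Theorem 5.** The function $\mathrm{cav}_\ell$ is continuous, and a continuous function $C$ is an attainable guarantee if and only if $C\ge\mathrm{cav}_\ell$. Even if Definition 5 is required only for $m=1$, it is necessary that $C\ge\mathrm{opt}_\ell$.

By Theorem 2, the factor $\rho$ in Theorem 3 cannot be reduced. The worst-case factor is thus the same for one group as for many. For a particular distribution, however, extra groups can raise the cost.

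**Example 1.** Let $n=2$ and $z=(\frac12,\frac12)$. Here $\Gamma\in F[z]$, so $\mathrm{opt}(z)\le1/(1+\alpha)$. But $z$ is the average of the distributions proportional to $(\sqrt\alpha,1)$ and $(1,\sqrt\alpha)$. By the proof of Theorem 2 and symmetry, both have optimal error $\rho/(1+\alpha)$. Together with Corollary 1, this gives $\mathrm{cav}(z)=\rho/(1+\alpha)>\mathrm{opt}(z)$. ∎

Standard arguments constrain two other features of Theorem 3. First, Dinur and Nissim [6] reconstruct almost all of a binary table from $N\log^2N$ random subset sums, each with error $o(\sqrt N)$. So the exponent in the rate $|G|^{-1/2}$ cannot be improved for general families. Second, some rows must move far.

**Observation 3.** Suppose an $\epsilon$-differentially private method has expected Kolmogorov–Smirnov error at most $\delta$ on the all-zero table. Then there is a row $r$ such that, for every $i$, the table with $d_r=i$ and zeros elsewhere has $\mathbb P(y_r\ne0)\le\alpha^i\delta$.

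When $\delta=N^{-1/2+o(1)}$, an isolated count as large as $(\frac12-o(1))\epsilon^{-1}\ln N$ is erased with high probability. Provided $n$ allows such counts, the displacement $D$ is optimal to leading order at this accuracy.

## 7 Discussion

One table can preserve the distribution of counts in many overlapping groups, with no privacy cost beyond that of the geometric mechanism. For large groups, the cost in accuracy of counts is the concave envelope of the fixed-point optimum. For absolute deviation, this is at worst $1+\tanh^2(\epsilon/4)$ times the geometric error.

Our leading terms are sharp, but we have not optimized the additive terms in $\epsilon$ or $n$. In particular, $B$ is about $4/\epsilon^2$ for small $\epsilon$, so the stated bounds need large groups. We have not run experiments.

Two questions remain. The first is the analogue of $\rho$ for squared error. The second concerns guarantees that depend on the distributions of all the groups together. These could improve on the envelope for tables whose groups resemble one another.

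# Appendix

## A Proofs from Sections 1 and 3

**Proof of Observation 1.** Privacy gives $t_{i,j}\ge\alpha^{1-n}t_{0,j}$. Hence $z\mapsto zT$ contracts total variation distance by the factor $1-\alpha^{1-n}$, and has a unique fixed point. ∎

**Proof of Observation 2.** The conditional law of $i+\xi$ given $Y_0(i+\xi)=j$ does not depend on $i\in[n]$. It is uniform for interior $j$, and at the endpoints this follows from the memorylessness of geometric tails. So every rounding rule has a mechanism of the form $\Gamma R$. Conversely, $V$ can be read from $i+\xi$ and is independent of $Z$, so a rule can use it to sample from $R$. Membership in $U$ follows by post-processing. ∎

The next lemma collects the two facts behind Theorem 1.

**Lemma 4.** For all real $t$:

(a) $\mathbb P(\xi>t+\frac12)\le\phi(t)/(1+\alpha)$, with equality if $t\ge-1$.

(b) $(1+h(t))\phi(t)\le\rho$ and $(1-h(t))\phi(-t)\le\rho$.

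*Proof.* (a) For integer $t$, the probability is
$$\sum_{k>t}\mathbb P(Z=k)\le\frac{\alpha-1}{\alpha+1}\sum_{k>t}\alpha^{-k}=\frac{\alpha^{-t}}{1+\alpha},$$
with equality if $t\ge-1$. Both sides of (a) are linear between consecutive integers.

(b) We first show that
$$\frac1{\phi(t)}+\frac1{\phi(-t)}\ge\frac{(1+\sqrt\alpha)^2}{1+\alpha}=\frac2\rho.\tag{3}$$
For $t\in[0,1]$ we have $\alpha\phi(t)+\phi(-t)=1+\alpha$, so (3) follows from Cauchy–Schwarz. Adding a positive integer $k$ to $t$ multiplies the first, larger summand by $\alpha^k$ and divides the second by $\alpha^k$. This increases the sum. Symmetry then gives (3) for all $t$.

Multiplying (3) by $\rho/2$ and adding $h(t)$ yields $1+h(t)\le\rho/\phi(t)$. Replacing $t$ by $-t$ gives the other inequality. ∎

For $0\le k\le n-2$, let $p_{i,k}$ be the probability that $i$ and $i+Z$ lie on opposite sides of $k+\frac12$. Then
$$p_{i,k}=\frac{\alpha^{i-k}}{1+\alpha}\ \ (i\le k),\qquad p_{i,k}=\frac{\alpha^{k+1-i}}{1+\alpha}\ \ (i>k),\qquad g_i=\sum_kp_{i,k}.$$

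**Proof of Theorem 1.** There are four steps.

**Step 1:** *Describe the rule by thresholds.* For $a<b$, the function $S_b-S_a$ increases continuously and strictly from $-\infty$ to $\infty$. Hence $Y_\lambda$ is nondecreasing and takes both values $0$ and $n-1$. Let $\theta_k=\sup\{w:Y_\lambda(w)\le k\}$ and $t_k=\theta_k-k-\frac12$. Define
$$\lambda'_j=\lambda_0+\sum_{k<j}h(t_k).$$

**Step 2:** *Show that $\lambda'\le\lambda$, with equality on the range of $Y_\lambda$.* Equality holds at $0$. Let $a<b$ be consecutive values in the range, and suppose $\lambda'_a=\lambda_a$. The thresholds $\theta_a,\dots,\theta_{b-1}$ share one value $\theta$. By continuity, both $a$ and $b$ maximize $S_j(\theta)$. For $a\le j\le b$, it follows that
$$0\ge S_j(\theta)-S_a(\theta)=\lambda'_j-\lambda_j,$$
with equality at $j=b$. Induction proves the claim.

**Step 3:** *Bound the contribution of each threshold.* By Step 2,
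$$|Y-i|+\lambda_Y-\lambda_i\le|Y-i|+\lambda'_Y-\lambda'_i=\sum_{k\ge i}(1+h(t_k))\mathbb 1[Y>k]+\sum_{k<i}(1-h(t_k))\mathbb 1[Y\le k].$$
Apply Lemma 4(a), using the symmetry of $\xi$ and the identity $\phi(t+1)=\phi(t)/\alpha$. This gives
$$\mathbb P(Y>k)\le p_{i,k}\,\phi(t_k)\ \ (k\ge i),\qquad\mathbb P(Y\le k)\le p_{i,k}\,\phi(-t_k)\ \ (k<i).$$
A term with a negative coefficient has nonpositive expectation. Every other term has expectation at most $\rho p_{i,k}$, by Lemma 4(b). Summing over $k$ gives the bound $\rho g_i$.

**Step 4:** *Bound the displacement.* The hypothesis implies $|\lambda_{k+1}-\lambda_k|<h(D)$. Let $j=Y_\lambda(w)$. If $j\ge1$, then $S_j(w)\ge S_{j-1}(w)$ gives $h(w-j+\frac12)>-h(D)$, so $w>j-D-\frac12$. If $j\le n-2$, comparison with $S_{j+1}$ gives $w<j+D+\frac12$. Since $Y_0(w)\in[n]$, we conclude that $|Y_0(w)-j|\le D$ in all cases. ∎

**Proof of Theorem 2.** The polytope $F[z]$ is nonempty, as it contains the matrix whose rows all equal $z$. By linear programming duality,
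$$\mathrm{opt}(z)=\sup_\lambda\min_{T\in U}\sum_{i,j}z_it_{i,j}\big(|j-i|+\lambda_j-\lambda_i\big).$$
Choosing the mechanism of $Y_\lambda$ and applying Theorem 1 gives $\mathrm{opt}(z)\le\rho g(z)$.

For equality, let $b_i=\sqrt\alpha$ for even $i$ and $b_i=1$ for odd $i$. Define
$$z_i=Kb_i\quad(i\in\{0,n-1\}),\qquad z_i=K(b_i-b_{i+1}/\alpha)\quad(0<i<n-1),$$
where $K$ normalizes the sum. All entries are positive. Since $b_{i-1}=b_{i+1}$, telescoping gives, for $0\le k\le n-2$,
$$\sum_{i\le k}z_i\alpha^{i-k}=Kb_k,\qquad\sum_{i>k}z_i\alpha^{k+1-i}=Kb_{k+1}.\tag{4}$$
Therefore $g(z)=(n-1)K(1+\sqrt\alpha)/(1+\alpha)$.

Take any $T\in F[z]$, with input $X\sim z$ and output $Y$. Fix $k$, and set $u=\mathbb P(Y>k\mid X=k)$ and $v=\mathbb P(Y\le k\mid X=k+1)$. Privacy implies $\alpha u+v\ge1$ and $u+\alpha v\ge1$.

Because $X$ and $Y$ have the same distribution, $\mathbb P(X\le k<Y)$ and $\mathbb P(Y\le k<X)$ have a common value $\sigma_k$. Privacy and (4) give $\sigma_k\ge Kb_ku$ and $\sigma_k\ge Kb_{k+1}v$. Substitute these into $\alpha u+v\ge1$ when $k$ is even, and into $u+\alpha v\ge1$ when $k$ is odd. In both cases, $\sigma_k\ge K/(1+\sqrt\alpha)$. Hence
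$$\mathbb E|Y-X|=2\sum_k\sigma_k\ge\frac{2(n-1)K}{1+\sqrt\alpha}=\rho\,g(z).$$

Finally, for fixed $\epsilon$, the entries of this $z$ are $O(1/n)$, and $0\le1/\sinh\epsilon-g_i=O(\alpha^{-i}+\alpha^{i+1-n})$. So $g(z)\to1/\sinh\epsilon$, which proves the limit. ∎

## B Proofs from Section 4

**Proof of Lemma 2.** Condition on everything before row $r$. This fixes $q$ and the tests. Since $x_r=d_r+Z_r$ is independent of $\xi_r'$, Lemma 1 gives
$$\mathbb E\,\chi_{r,a}=B^{-1}\mathbb Ef^r_a(d_r,\xi).\tag{5}$$
Also $|\chi_{r,a}|\le1$, so the weights stay positive.

At row $r$, the total weight $\sum_{G,a}\pi_{G,a}$ changes by $\sum_aq_a\chi_{r,a}$. By (1) and (5), this has nonpositive conditional expectation. Markov's inequality shows that all final weights are at most $e^L$, except with probability $m|\mathcal A|e^{-L}$.

On that event, use $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$ to obtain
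$$\nu_G\sum_{r\in G}\chi_{r,a}-\nu_G^2|G|\le L.$$
If $|G|\ge4L$, this gives $\sum_{r\in G}\chi_{r,a}\le2\sqrt{L|G|}$. If $|G|<4L$, the same bound follows from $|\chi_{r,a}|\le1$.

By (5), the variables $f_a^r(d_r,\xi_r)-B\chi_{r,a}$ are martingale differences, bounded in absolute value by $2B$. By Azuma's inequality, their sum over $r\in G$ exceeds $2B\sqrt{2L|G|}$ with probability at most $e^{-L}$. A union bound over $G$ and $a$ completes the proof, since $2+2\sqrt2<5$. ∎

## C Proofs from Section 5

### C.1 Analysis of the Price Constructor

**Proof of Theorem 3.** We first verify Definition 3. The choice of $\omega$ ensures that
$$|\lambda_{k+1}-\lambda_k|\le(D+1)\sqrt N\le\sinh(\epsilon D).$$
Theorem 1 then gives $|Y_\lambda-Y_0|\le D$. Also, $(\rho-1)g_i\le\tanh^2(\epsilon/4)/\sinh\epsilon\le1$. So all tests take values in $[-1,1]$. Condition (1) is trivial for $q=0$. Otherwise, with $Y=Y_\lambda(i+\xi)$, Theorem 1 gives
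$$\sum_aq_a\mathbb Ef_a(i,\xi)=\omega\Big(\mathbb E\big[|Y-i|+\lambda_Y-\lambda_i\big]-\rho g_i\Big)\le0.$$

Now apply Lemma 2, with $|\mathcal A|=2n-1$. The tests $f_{k,\pm}$ give
$$\mathrm{KS}_G\le10B\sqrt{L/|G|}+N^{-1/2}\le11B\sqrt{L/|G|}.$$
Writing $A_r=|Y_0(w_r)-d_r|$, the test $f_0$ gives
$$\mathrm{err}_G\le\frac1{|G|}\sum_{r\in G}A_r+(\rho-1)g(\zeta^G)+5B(D+1)\sqrt{L/|G|}.\tag{6}$$

The $A_r$ are independent, with means $g_{d_r}$. Since $A_r\le|Z_r|$, we have $\mathbb P(A_r>t)\le2e^{-\epsilon t}$, and hence $\mathbb EA_r^p\le2\,p!/\epsilon^p$. Expanding the exponential, for $0\le s\le\frac12$,
$$\mathbb Ee^{s\epsilon A_r}\le\exp(s\epsilon g_{d_r}+4s^2).$$
For $|G|\ge L$, take $s=\frac12\sqrt{L/|G|}$. Markov's inequality shows that the average in (6) is at most $g(\zeta^G)+4\epsilon^{-1}\sqrt{L/|G|}$, except with probability $e^{-L}$.

Since $\sinh(\epsilon D)\ge2$, we have $\epsilon^{-1}\le D$. Thus $5B(D+1)+4/\epsilon\le14BD$. The total failure probability is at most $(2m(2n-1)+m)e^{-L}\le\beta$.

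Each row needs four evaluations of $Y_\lambda$: one to publish, and three to compute the $\hat u_a(x_r)$. Each takes $O(n)$ operations. Reading and updating the weights takes $O(n)$ operations per group containing the row. ∎

### C.2 Analysis of the Minimax Constructor

Write $\Delta^2\ell(t)=\ell(t+1)-2\ell(t)+\ell(t-1)$, which is nonnegative for convex $\ell$. Telescoping in both variables gives
$$\ell(j-i)=\ell(j-n+1)+\ell(-i)-\ell(1-n)+\sum_{l,k=0}^{n-2}\Delta^2\ell(k-l)\,\mathbb 1[i\le l,\ j>k].\tag{7}$$

**Proof of Lemma 3.** The fixed-point property holds by construction. Take any $T\in F[z]$ and fix $k$. Let $a_i=\sum_{j>k}t_{i,j}$ and $a_i^*=\mathbb P(i+\xi>\theta_k)$. Privacy gives $a_{i+1}\le\psi(a_i)$, where
$$\psi(a)=\min\{\alpha a,\ 1-(1-a)/\alpha\}$$
is increasing.

The same inequality holds for $a^*$, and it is tight. Indeed, the equality case of Lemma 4(a) gives $a^*_{i+1}=\alpha a_i^*$ if $\theta_k-i\ge\frac12$, and $1-a_i^*=\alpha(1-a^*_{i+1})$ otherwise. Consequently, $a_i\le a_i^*$ implies $a_{i+1}\le a^*_{i+1}$.

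So $a_i-a_i^*$ is positive on an initial segment, possibly empty, and nonpositive afterwards. Since $\sum_iz_i(a_i-a_i^*)=0$, every partial sum $\sum_{i\le l}z_i(a_i-a_i^*)$ is nonnegative. Thus $Q_z$ minimizes the probability of every quadrant over $F[z]$. The first three terms of (7) have expectations determined by $z$, and the result follows. ∎

In the remaining proofs about a general loss, we rescale so that $\ell_{\max}=1$. We write $\mathrm{TV}$ for total variation distance and $e_z(T)=\sum_{i,j}z_it_{i,j}\ell(j-i)$. Note that $\mathrm{TV}$ is at most $n$ times the Kolmogorov–Smirnov distance.

**Lemma 5.** (a) For $T\in U$, we have $\mathrm{opt}_\ell(z)\le e_z(T)+\mathrm{TV}(zT,z)$.

(b) Both $\mathrm{opt}_\ell$ and $\mathrm{cav}_\ell$ are 3-Lipschitz with respect to $\mathrm{TV}$.

*Proof.* (a) A maximal coupling gives a transition matrix $M$ that carries $zT$ to $z$ and changes its input with probability $\mathrm{TV}(zT,z)$. Then $TM\in F[z]$, and its error obeys the stated bound.

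(b) Let $\gamma=\mathrm{TV}(z,z')$, and let $T$ be optimal in $F[z']$. Then $e_z(T)\le\mathrm{opt}_\ell(z')+\gamma$ and $\mathrm{TV}(zT,z)\le2\gamma$. Part (a) proves the claim for $\mathrm{opt}_\ell$.

Now let $z=\sum_s\mu_sz^s$, and let $M$ carry $z$ to $z'$ by a maximal coupling. Then $z'=\sum_s\mu_sz^sM$ and $\sum_s\mu_s\mathrm{TV}(z^s,z^sM)\le\gamma$. Hence $\mathrm{cav}_\ell(z')\ge\sum_s\mu_s\mathrm{opt}_\ell(z^s)-3\gamma$. Take the supremum over mixtures. ∎

**Proof of Theorem 4.** Let $(R,z)$ be the saddle point of (2), with value $v$. By Observation 2, the mechanism of $Q_z$ is available to the minimizing player. So for every $i$,
$$\sum_j(\Gamma R)_{i,j}\Lambda_{i,j}\le v\le\sum_{i',j}J^z(i',j)\Lambda_{i',j}.$$
This is condition (1). The tests lie in $[-1,1]$, so Lemma 2 applies with $|\mathcal A|=2n^2$ and failure probability $\beta$.

On its success event, fix $G$ and let $\delta=5B\sqrt{L/|G|}$. Let $z^r$ be the target chosen at row $r$. Let $\bar z$ and $\bar J$ be the averages of $z^r$ and $J^{z^r}$ over $r\in G$. The empirical distribution of the pairs $(d_r,y_r)$ in $G$ agrees with $\bar J$ to within $\delta$ on every quadrant.

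Both marginals of $\bar J$ equal $\bar z$. The quadrants with $k=-1$ or $l=n-1$ show that $\zeta^G$ and $\hat z^G$ are each within Kolmogorov–Smirnov distance $\delta$ of $\bar z$. Hence $\mathrm{KS}_G\le2\delta$.

Next, telescope the first two terms of (7). This expresses $\ell(j-i)$ as a constant plus a linear combination of quadrant indicators. The absolute coefficients sum to at most $4n$: each of the first two terms contributes at most $n$, and the double sum contributes at most 2 for each $l$. Lemmas 3 and 5 now give
$$\mathrm{err}_{\ell,G}\le\frac1{|G|}\sum_{r\in G}\mathrm{opt}_\ell(z^r)+4n\delta\le\mathrm{cav}_\ell(\bar z)+4n\delta\le\mathrm{cav}_\ell(\zeta^G)+7n\delta.$$
The success event does not depend on $\ell$. ∎

**Proof of Corollary 1.** Both proposed bounds are concave in $z$, since $g$ is linear and $\mathrm{unf}$ is a minimum of linear functions. It therefore suffices to compare them with $\mathrm{opt}$. The first comparison is Theorem 2.

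For the second, apply a mechanism attaining $\mathrm{unf}(z)$ to $X\sim z$, obtaining $Y$. Then output a draw $X'$ from the posterior of $X$ given $Y$. This mechanism lies in $F[z]$, and $\mathbb E|X'-X|\le2\mathbb E|Y-X|$. ∎

## D Proofs from Section 6

**Proof of Theorem 5.** Continuity is Lemma 5(b). If $C\ge\mathrm{cav}_\ell$, apply Theorem 4 with $\beta$ small and then $s_0$ large. This gives the bounds in expectation, because both errors are bounded.

Conversely, let $C$ be continuous and attainable. Fix $\gamma>0$ and a finite mixture $z=\sum_s\mu_sz^s$ with positive weights. Partition the rows into groups $G_s$ with $|G_s|/N\to\mu_s$. Let $\mathcal G$ consist of these groups and the set $G_{\rm all}$ of all rows. For large $N$, take the method supplied by Definition 5.

Draw the counts independently, with $d_r\sim z^s$ for $r\in G_s$. For each row, consider the distribution of $y_r$ when $d_r$ is set to $i$ and the other counts remain random. As $i$ varies, this defines a count mechanism. It lies in $U$, by averaging the privacy inequality over the other rows. Let $T^s\in U$ be the average of these mechanisms over $r\in G_s$.

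By independence,
$$\mathbb E\,\zeta^{G_s}=z^s,\qquad\mathbb E\,\hat z^{G_s}=z^sT^s,\qquad\mathbb E\,\mathrm{err}_{\ell,G_s}=e_{z^s}(T^s).$$
Jensen's inequality gives $\mathrm{TV}(z^sT^s,z^s)\le n\gamma$. By Lemma 5(a) and the guarantee for $G_{\rm all}$,
$$\sum_s\frac{|G_s|}N\mathrm{opt}_\ell(z^s)-n\gamma\le\mathbb E\,\mathrm{err}_{\ell,G_{\rm all}}\le\mathbb E\,C(\zeta^{G_{\rm all}})+\gamma.$$
As $N\to\infty$, the law of large numbers and continuity give $\mathbb E\,C(\zeta^{G_{\rm all}})\to C(z)$. Letting $\gamma\to0$ yields $C(z)\ge\sum_s\mu_s\mathrm{opt}_\ell(z^s)$, so $C\ge\mathrm{cav}_\ell$. A mixture with one component uses only the group $G_{\rm all}$, which proves the last claim. ∎

**Proof of Observation 3.** On the all-zero table, the Kolmogorov–Smirnov error is the fraction of nonzero outputs. So some row has $\mathbb P(y_r\ne0)\le\delta$. Raising its count $i$ times multiplies this probability by at most $\alpha^i$. ∎
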